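# THE CEILING IS ATTAINED: DOUBLE DESCENT IN THE LEARNING RATE FROM THE TRAINING DYNAMICS

Claude

*Autonomous unpublished manuscript*

## Abstract

A large learning rate can lower the test error of a network that interpolates noisy labels. A recent theorem explains this by a ridge penalty that grows with the rate. It assumes that training converges, and that the limit is the kernel interpolant of its own tangent kernel. We remove both assumptions for a network that learns the scale of its low-degree features. For constant-rate SGD, with gradient noise that may vanish as the sample grows, we follow training through progressive sharpening and the edge of stability to exact interpolation. Above a threshold rate, the final sharpness tends to $2/\eta$, and the learned predictor is a ridge estimator whose penalty depends on the eigenvalue. That penalty strictly exceeds the known linear floor, and attains it in the limit of strong feature learning. For $n\asymp d^k$ samples and a fixed teacher we obtain the exact limiting risk. With enough noise and strong feature learning it has two dips, and the interpolating dip is the deeper one.

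## 1 Introduction

At a fixed training budget, test error can have two minima in the learning rate. Anonymous (2027), called *the source* below, documents this and proposes a mechanism. Training inflates the low-degree *head* of the tangent kernel relative to its high-degree *tail*. Stability caps the head at a level proportional to $1/\eta$. The tail then acts as a ridge that grows with $\eta$.

The source's Theorem 4.1 makes this precise for an endpoint that is given in advance. It assumes that:

- (S) training converges to a stable interpolant;
- (A1) this interpolant extends the labels through its own final kernel;
- (A2, A3) the head is isotropic, and the tail is a multiple of the identity that stays bounded below;
- (M) the learned kernel can be held fixed while averaging over labels, and the teacher's high degrees are independent noise.

It concludes that the ridge is at least linear in $\eta$, and that the risk improves as long as the ridge has not passed its optimum.

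We derive the endpoint from the optimizer, in a network whose head has a trainable gain. We make three **contributions**:

- **Where training ends.** SGD follows gradient flow up to the ceiling, stays on the ceiling, and converges to an interpolant (Theorem 3.1). This proves (S) and replaces (A1) by an exact formula. The head may be anisotropic, and the tail need only be close to a multiple of the identity.
- **The size of the ridge.** The source's floor holds strictly in every eigendirection, so its ridge description is never exact in this model. It becomes exact, with an explicit rate, as feature learning grows stronger (Theorem 4.1).
- **Both dips.** We compute the risk without (M), locate the second dip, and prove that it beats every stopping time of gradient flow when feature learning is strong (Corollary 4.2).

The price is a specific architecture and a small amount of gradient noise. Section 6 says what remains open.

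### 1.1 Related work

The stability bound is due to Wu et al. (2018), and Cohen et al. (2021) observed that training saturates it. Damian et al. (2022) explained the saturation by self-stabilization. They showed that gradient descent tracks a constrained trajectory over a limited horizon, under assumptions along that trajectory. Central flows (Cohen et al., 2024) extend this picture by an informal derivation. Our capped flow is the constrained trajectory of these works. Our contribution is to prove that it describes the run through to convergence.

Convergence at the edge of stability is known for low-dimensional models (Ahn et al., 2023; Liu et al., 2025; Gan, 2026) and near flat minima (MacDonald et al., 2025; MacDonald & Vidal, 2026). Wang et al. (2022) tie sharpening to the norm of the output layer, which our gain represents. We start far from interpolation, let the sample size diverge, and compute the test risk. Our proof uses the balance law between layers (Du et al., 2018), its violation by large steps (Lewkowycz et al., 2020), and the fact that noise shortens the delay at a slowly crossed bifurcation (Berglund & Gentz, 2002).

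For fixed kernels, the tail is known to act as a ridge (Liang & Rakhlin, 2020; Ghorbani et al., 2021), and the risk at $n\asymp d^k$ is known (Misiakiewicz, 2022; Hu & Lu, 2022). In a classification model, Boncoraglio & Zdeborová (2026) show that interpolation is optimal at one critical ratio of head to tail. They ask how training could produce that ratio. In our regression model the learning rate sets it.

## 2 Setup and the Phenomenon

### 2.1 Setup

Let $j_{\rm h},j_{\rm t}$ be fixed feature maps into Hilbert spaces, with kernels $K_{\rm h},K_{\rm t}$. The network is

$$f(x)=a\,\langle u,j_{\rm h}(x)\rangle+\langle v,j_{\rm t}(x)\rangle,\qquad u_0=v_0=0,\quad a_0>0. \tag{1}$$

Step $t$ is a gradient step on $\frac1{2n}\sum_i W_{t,i}(f(x_i)-y_i)^2$, at rate $\eta$ for $u,v$ and rate $\eta\kappa/n$ for the gain $a$. The constant $\kappa>0$ sets the strength of feature learning. Up to a rank-one term, the tangent kernel is $a^2K_{\rm h}+K_{\rm t}$. Training therefore changes the mass of the head and leaves the tail fixed.

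Equivalently, the head is $N^{-1/2}w^\top U j_{\rm h}(x)$, a linear hidden layer of width $N=n/\kappa$ with $U_0=0$, and all weights share the rate $\eta$. Indeed, by induction $w=\sqrt N a\,\hat w$ and $U=\hat w u^\top$ for a fixed unit vector $\hat w$.

The example weights are $W_{t,i}=1+\vartheta\zeta_{t,i}$, with $n^{-1/4}\le\vartheta\le1$. The $\zeta_{t,i}\ge-1$ are i.i.d. from a fixed bounded law with mean zero and positive variance. The case $\vartheta=1$ includes mini-batch SGD that keeps each example with a fixed probability. The case $\vartheta\to0$ is full-batch gradient descent with a vanishing perturbation.

We write $\langle y,y'\rangle=y^\top y'/n$ on $\mathbb R^n$, and $K,K'$ for the Gram matrices of head and tail. All limits are as $n\to\infty$.

**Assumption 2.1.**

- **(H1) One coherent mode.** The diagonal of $K$ is bounded. Its top eigenvalue $\Lambda$ satisfies $\Lambda/n\to m_0>0$, and its second eigenvalue is $o(n)$. The top eigenvector $e$, with $\langle e,e\rangle=1$, has entries bounded away from zero.
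- **(H2) A nearly diagonal tail.** $\|K'-\beta I\|_{\rm op}\to0$ for some $\beta>0$.
- **(H3) A limiting label spectrum.** $\|y\|$ is bounded, and $\langle y,\varphi(K)y\rangle\to\int\varphi\,d\omega$ for every continuous compactly supported $\varphi$ on $[0,\infty)$. Here $\omega$ has compact support in some interval $[0,H)$, and $\int h\,d\omega(h)>0$.

Label mass may escape to infinite eigenvalues. This is how the source's resolved degrees appear. Section 4 verifies the assumption for data on the sphere.

### 2.2 Gradient flow and its cap

Measure time by $\tau=\eta t/n$. For a gain path $\mathsf a(\tau)$ and an eigenvalue $h\in[0,H]$, define

$$\dot{\mathsf p}=\mathsf a\rho,\qquad \dot{\mathsf q}=\rho,\qquad \rho=1-\mathsf a h\mathsf p-\beta\mathsf q,\qquad \mathsf p(h,0)=\mathsf q(h,0)=0. \tag{2}$$

Of a label in that eigendirection, the head stores the share $\mathsf ah\mathsf p$, the tail stores $\beta\mathsf q$, and $\rho$ is not yet fitted. The *free flow* closes the system by

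$$\dot{\mathsf a}=\Phi:=\kappa\int h\,\mathsf p\,\rho\;d\omega,\qquad \mathsf a(0)=a_0. \tag{3}$$

Its gain $\mathsf a_F(\tau)$ increases strictly to a finite limit $a_F$ (Lemma B.1). This is progressive sharpening. Put

$$\eta_c=\frac2{m_0a_F^2},\qquad \eta_0=\frac2{m_0a_0^2},\qquad \bar a=\sqrt{\frac2{m_0\eta}} .$$

A rate in $(\eta_c,\eta_0)$ is stable at initialization and unstable at the endpoint of the free flow. For $\eta<\eta_0$, the *capped flow* is (2) with $\mathsf a=\min(\mathsf a_F,\bar a)$. Its endpoint defines

$$\ell_\eta(h)=\frac{\beta\,\mathsf q(h,\infty)}{\mathsf a(\infty)\,\mathsf p(h,\infty)} , \tag{4}$$

which we extend as a constant beyond $H$. For $\eta\le\eta_c$ this is one function $\ell_{\rm pl}$, that of the plateau.

**Question 1:** Does the optimizer reach this endpoint? (Section 3.)
**Question 2:** What is its risk? (Section 4.)
**Question 3:** On what does the best rate depend? (Section 5.)

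## 3 Where does training end?

The optimizer contains no projection. It finds the cap in four steps.

❶ **The flow always pushes the gain up.** Fast eigendirections can overshoot their labels, but slower ones outweigh them at all times.

❷ **Noise prevents a delay.** Once the sharpness exceeds $2/\eta$, gradient noise seeds an oscillation of the coherent mode, which grows before the gain can move appreciably.

❸ **The oscillation reflects the gain.** It pushes the gain down, and it dies out whenever the gain is below the ceiling.

❹ **The last oscillations cannot accumulate.** Near interpolation each one lowers the sharpness of the nearby interpolant, which bounds their total energy.

**Theorem 3.1 (The ceiling is attained).** *Let Assumption 2.1 hold, and fix $\kappa>0$ and $\eta\in(0,\eta_0)$. With probability tending to one, the iterates converge to an interpolant. The following limits hold in probability.*

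- *(i)* Trajectory. *For every $\tau_0$,*
$$\max_{t\le\tau_0n/\eta}\big|a_t-\min(\mathsf a_F(\eta t/n),\bar a)\big|\to0 .$$
- *(ii)* Sharpness. *The top eigenvalue of the final tangent Gram matrix, divided by $n$, tends to $\min(2/\eta_c,\,2/\eta)$.*
- *(iii)* Endpoint. *The final head is $\sum_ic_iK_{\rm h}(\cdot,x_i)$, where*
$$\big\|(K+I)\big(c-(K+\ell_\eta(K))^{-1}y\big)\big\|\to0 .$$

Some noise is necessary under Assumption 2.1. If $\vartheta=0$, $K'=\beta I$ and $\langle y,e\rangle=0$, then the coherent residual is zero at every step, and the iterates never feel the ceiling.

## 4 What does a higher rate do to the risk?

### 4.1 The polynomial regime

Fix $k\ge1$; the source has $k=2$. Inputs are uniform on the unit sphere of $\mathbb R^d$. Let $N_l$ be the dimension of the degree-$l$ spherical harmonics, and let $N_k/n\to\psi\in(0,\infty)$. With Gegenbauer polynomials normalized by $P_l(1)=1$, take

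$$K_{\rm h}=\sum_{l\ge0}m_lP_l(x^\top x'),\qquad K_{\rm t}=\sum_{l>k}m_l'P_l(x^\top x').$$

The masses are nonnegative and may depend on $d$. We assume that $m_0,\dots,m_k$ have positive limits, written with the same letters, that $\sum_{l>k}m_l\to m_>\ge0$, and that $\sum_lm_l'\to\beta>0$. The source's split by degree has $m_>=0$. Allowing $m_>>0$ lets the head be an entire kernel, such as that of a wide SiLU network when $k=2$.

Labels are $y_i=f_*(x_i)+\sigma z_i$, with independent standard Gaussian $z_i$. The teacher is deterministic, has bounded mean, and is $O(\sqrt d)$-Lipschitz, as network teachers with bounded layer norms are. Its energy in degree $k$ tends to $B_k>0$, and its energy above degree $k$ tends to $B_>$. Let $\sigma_{\rm eff}^2=\sigma^2+B_>>0$. The risk is $\mathcal R=\mathbb E_x(f-f_*)^2$.

Let $\pi$ be the Marchenko–Pastur law with mean one and ratio $1/\psi$. For a function $G$, put

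$$\mathsf R[G]=B_>+B_k+\frac1\psi\int\mu\Big[(B_k\mu+\sigma^2_{\rm eff})G(\mu)^2-2B_kG(\mu)\Big]d\pi(\mu). \tag{5}$$

The choice $G=1/(\mu+\lambda/\psi)$ gives the usual ridge risk $\mathcal R_{\rm ridge}(\lambda)$ (Dobriban & Wager, 2018), in the source's units. Let $\lambda^\star=\psi\sigma_{\rm eff}^2/B_k$, with filter $G^\star$. Completing the square gives

$$\mathsf R[G]=\mathcal R_{\rm ridge}(\lambda^\star)+\frac1\psi\int\mu\,(B_k\mu+\sigma^2_{\rm eff})\,(G-G^\star)^2\,d\pi. \tag{6}$$

So $\mathcal R_{\rm ridge}$ decreases up to $\lambda^\star$ and then increases to $B_k+B_>$.

### 4.2 The ridge that training selects

**Theorem 4.1 (The ridge and its risk).** *Parts (a) and (b) need only Assumption 2.1. Part (c) is in the setting of Section 4.1.*

- *(a)* Ridge. *For all $\kappa>0$, $\eta\in(\eta_c,\eta_0)$ and $h\in(0,H]$,*
$$\tfrac12\beta m_0\,\eta<\ell_\eta(h)\le\tfrac12\beta m_0\,\eta_0 .$$
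*As $\kappa\to\infty$, we have $\eta_c\to0$, $\sup_h\ell_{\rm pl}(h)\to0$ and*
$$\ell_\eta(h)=\tfrac12\beta m_0\,\eta\,\big(1+O(\kappa^{-1/2})\big),$$
*uniformly in $h$ and in $\eta$ in compact subsets of $(0,\eta_0)$.*
- *(b)* The head gives way. *For every $\kappa>0$ there is $\eta'>\eta_c$ such that the head's share $h/(h+\ell_\eta(h))$ decreases strictly in $\eta\in[\eta_c,\eta']$, for all $h\in(0,H]$.*
- *(c)* Risk. *Assumption 2.1 holds in probability, and $\omega$ is the image of $(B_k\mu+\sigma_{\rm eff}^2)\,d\pi(\mu)$ under $h=m_k\mu+m_>$. For fixed $\eta\in(0,\eta_0)$, the risk of the final interpolant converges in probability to*
$$\mathcal R(\eta)=\mathsf R\Big[\frac{m_k}{h+\ell_\eta(h)}\Big].$$
*If instead $\eta\to0$ and $\eta T/n=\tau\in(0,\infty)$, the risk after $T$ steps converges in probability to $\mathcal R_{\rm flow}(\tau)=\mathsf R[m_k\mathsf a_F(\tau)\mathsf p(h,\tau)]$, computed on the free flow.*

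Parts (a) and (c) give an explicit curve:

$$\mathcal R(\eta)=\mathcal R_{\rm ridge}\Big(\lambda_{\rm nat}+\frac{\psi\beta m_0}{2m_k}\,\eta\Big)+O(\kappa^{-1/2}),\qquad\lambda_{\rm nat}=\frac{\psi m_>}{m_k}. \tag{7}$$

To compare with the source, take $k=2$ and $m_>=0$, and insert its values $\psi=d(d+1)/(2n_1)$ and $m_2\le(1+\epsilon)(d+1)m_0$. The ridge in (7) is then at least $\beta d\eta/(4n_1(1+\epsilon))$, which is its floor. Equation (7) is two-sided, so it also describes the rise of the risk after the optimum.

A second descent does not need large $\kappa$. If $\psi(m_>+\beta/a_0^2)/m_k\le\lambda^\star$, then (a), (b) and (6) show that the risk falls strictly just above $\eta_c$, for every $\kappa>0$.

The ridge in (7) equals $\lambda^\star$ at the rate

$$\eta^\star=\frac{2}{\beta m_0}\Big(\frac{m_k\sigma^2_{\rm eff}}{B_k}-m_>\Big).$$

**Corollary 4.2 (Two dips, and the second is deeper).** *In the setting of Section 4.1, suppose $\mathcal R_{\rm ridge}(\lambda_{\rm nat})>B_k+B_>$, and let $a_0$ be small enough that $\eta^\star<\eta_0$. For every large enough $\kappa$, there are a common budget $T=T(d)$ and five increasing learning rates whose limiting risks satisfy*

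$$\mathcal R_1>\mathcal R_2<\mathcal R_3>\mathcal R_4<\mathcal R_5 .$$

*At the last three rates the training loss tends to zero. The fourth rate is $\eta^\star$, and*

$$\mathcal R_4=\mathcal R_{\rm ridge}(\lambda^\star)+O(1/\kappa),\qquad \mathcal R_4<\inf_{\tau>0}\mathcal R_{\rm flow}(\tau)\le\mathcal R_2 .$$

For $m_>=0$ and $\psi>1$, the hypothesis on the risk reads $\sigma_{\rm eff}^2/B_k>1-1/\psi$. In the source's main SiLU experiment this ratio is about 11.

## 5 Implications for hyperparameter transfer

The two dips respond to different quantities. Dip 1 lies at a rate of order $n/T$, so it moves with the data and the budget. The rate $\eta^\star$ does not depend on $\psi$, $a_0$, $\kappa$ or the batch fraction. For large $\kappa$ it therefore transfers across all four.

The threshold $\eta_c$ does depend on $\kappa$. It tends to $0$ as $\kappa\to\infty$, and to $\eta_0$ as $\kappa\to0$ by the bound on the gain in the proof of Lemma B.1. A proxy with too little feature learning shows a flat plateau at the rate where the target model has its best minimum.

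## 6 Discussion and Limitations

In this network the ceiling accounts for the whole effect of the learning rate on the limiting interpolant. The oscillations enforce the cap and leave no other trace in the limit. The endpoint remembers the period when the gain was smaller, and this memory is the gap between $\ell_\eta$ and the source's ridge.

**Limitations.** Our network learns the scale of its head but not its directions. We do not prove the corresponding statement for the source's fully trained two-hidden-layer SiLU networks, where its conditional theorem remains the available result. We need a single coherent mode and some gradient noise. The limit $n\to\infty$ precedes $\kappa\to\infty$, and we give no bound on the budget in Corollary 4.2. We report no experiments.

## A Appendix overview

Section B.1 records the one-step identities. Section B.2 analyses the flow and proves Theorem 4.1(a, b). Sections B.3 and B.4 prove Theorem 3.1, first on bounded time intervals and then through convergence. Section B.5 proves Theorem 4.1(c), and Section B.6 proves Corollary 4.2.

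## B Theory and proofs

### B.1 Setting and notation

Put $\varepsilon=\eta/n$. The iterates have the form $u=\sum_ip_ij_{\rm h}(x_i)$ and $v=\sum_iq_ij_{\rm t}(x_i)$. Define

$$g=Kp,\qquad r=ag+K'q-y,\qquad \hat r=Wr=r+\xi,\qquad M=a^2K+K',$$

where $W$ is the diagonal matrix of example weights. A superscript $+$ denotes the next iterate, $\Delta$ an increment, and $\mathbb E_t$ expectation given the past. One step is

$$\Delta p=-\varepsilon a\hat r,\qquad\Delta q=-\varepsilon\hat r,\qquad\Delta a=-\varepsilon\kappa\langle\hat r,g\rangle,\qquad\Delta r=-\varepsilon M\hat r+\Delta a\,g^+. \tag{8}$$

The tangent Gram matrix is $\mathcal M=M+\kappa g\langle g,\cdot\rangle$. A subscript $\perp$ removes the component along $e$. Set

$$\chi=\langle r,e\rangle,\qquad s=\varepsilon\Lambda a^2,\qquad E=\varepsilon\chi^2,\qquad E_\perp=\varepsilon\|r_\perp\|^2,$$

$$\upsilon=E+E_\perp=\varepsilon\|r\|^2,\qquad\iota=\varepsilon\|r\|+\upsilon .$$

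The ceiling is $s=2$. By (H1), $\varepsilon\|K_\perp\|\to0$. Constants $c,C$, and those in $\lesssim$ and $O(\cdot)$, do not depend on $n$ or $t$.

**Noise.** We always have $\|\hat r\|\lesssim\|r\|$. The entries of $e$ are bounded, because $\Lambda e_i^2/n\le K_{ii}$. For $A\in\{K,K_\perp\}$ we have $(A^2)_{ii}\le\|A\|K_{ii}$. Independence of the weights therefore gives

$$\mathbb E_t\langle\xi,e\rangle^2\asymp\frac{\vartheta^2\|r\|^2}n,\qquad\mathbb E_t\|A\xi\|^2\lesssim\|A\|\,\|r\|^2 . \tag{9}$$

By Hoeffding's inequality, $\langle\xi,e\rangle$ is sub-Gaussian on the scale $\vartheta\|r\|/\sqrt n$.

Call an increment *negligible* if its conditional mean absolute value is $o(1)\upsilon$, or if it is a martingale difference with conditional second moment $o(1)\upsilon$. We write $\doteq$ for equality up to such terms. We will always stop the process so that $\sum_t\upsilon_t$ is bounded. By the inequalities of Markov and Doob, partial sums of negligible terms are then $o_{\mathbb P}(1)$, uniformly in time.

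**One-step identities.** Suppose that $a$, $1/a$, $\|q\|$ and $\upsilon$ are bounded. Then $\|g\|+\|g^+\|\lesssim1+\|r\|$, $|\Delta a|\lesssim\iota$ and $\iota^2\lesssim(\varepsilon+\upsilon)\upsilon$. From (8) and (9),

$$\chi^+=(1-s)\chi-s\langle\xi,e\rangle+O\big((\varepsilon+\upsilon)\|r\|\big), \tag{10}$$

$$\Delta E\doteq s(s-2)E+O(\upsilon^2), \tag{11}$$

$$\Delta\big(a^2-\kappa\langle p,Kp\rangle\big)=(\Delta a)^2-\kappa\varepsilon^2a^2\langle\hat r,K\hat r\rangle\doteq-\kappa sE+O(\upsilon^2). \tag{12}$$

The negligible term in (11) has conditional mean absolute value $O(n^{-1/2})\upsilon$.

### B.2 The flow, and Theorem 4.1(a, b)

**Lemma B.1 (Sharpening never stops).** *On both the free and the capped flow, $\Phi$, $\mathsf p$ and $\mathsf q$ are positive for $\tau>0$. The gain converges, and $(\mathsf p,\mathsf q,\rho)$ converges uniformly in $h$, with $\rho\to0$. The function $Z=a_0^2+\kappa\int h\mathsf p^2d\omega$ is increasing, and the capped flow satisfies $\mathsf a^2=\min(Z,\bar a^2)$.*

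*Proof.* Write $M_h=\mathsf a^2h+\beta$, so that

$$\dot\rho=-M_h\rho-\dot{\mathsf a}h\mathsf p. \tag{13}$$

The free flow has a unique local solution, continuous in $h$. It conserves $\mathsf a^2-Z=0$, and (13) gives $\|\rho\|_{L^2(\omega)}\le e^{-\beta\tau}\|1\|_{L^2(\omega)}$. By Cauchy–Schwarz, $|\dot{\mathsf a}|\le\sqrt{\kappa H}\,\mathsf a\,\|\rho\|_{L^2(\omega)}$. So the solution is global, $|\dot{\mathsf a}|\lesssim e^{-\beta\tau}$, and $a_0\le\mathsf a\le a_0e^{C\sqrt\kappa}$ with $C$ independent of $\kappa$.

We apply the next argument first to the free flow and then to the capped flow. We have $\Phi>0$ for small $\tau>0$. Up to its first later zero, $0\le\dot{\mathsf a}\le\Phi$. On this interval, let $\tau_h$ be the first zero of $\rho(h,\cdot)$, for $h>0$, and put $\tau_h=\infty$ if there is none.

Before $\tau_h$, the function $\mathsf p$ increases from zero. After $\tau_h$, (13) gives $\rho\le0$ as long as $\mathsf p>0$. During that time $\mathsf q$ does not increase, so

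$$\mathsf ah\mathsf p=1-\beta\mathsf q-\rho\ge1-\beta\mathsf q(h,\tau_h)>0 .$$

Hence $\mathsf p$ stays positive and $\rho$ stays nonpositive.

Before $\tau_h$, the ratio $X=\mathsf p/\rho$ solves

$$\dot X=\mathsf a+M_hX+\dot{\mathsf a}hX^2,\qquad X(0)=0, \tag{14}$$

and it blows up at $\tau_h$ if that time is finite. The right side increases with $h$, so $\tau_h$ is nonincreasing in $h$. Thus at each time there is $h_*\in[0,H]$ with $(h-h_*)\rho(h)\le0$ for all $h\in(0,H]$. It follows that

$$\dot\Phi=\kappa\int h\big(\mathsf a\rho^2-M_h\mathsf p\rho-\dot{\mathsf a}h\mathsf p^2\big)d\omega\ \ge\ -\Big(M_{h_*}+\kappa\int h^2\mathsf p^2d\omega\Big)\Phi .$$

By Gronwall's inequality, $\Phi$ has no later zero. Since $\dot Z=2\mathsf a\Phi$, the claims about $Z$ follow.

Next, $\frac d{d\tau}(\mathsf a\mathsf q-\mathsf p)=\dot{\mathsf a}\mathsf q$. So $\mathsf a\mathsf q\ge\mathsf p>0$ as long as $\mathsf q\ge0$, and $\mathsf q$ stays positive. Before $\tau_h$ we have $\beta\mathsf q\le1$, and after it $\mathsf q$ does not increase. Hence $\mathsf p\le\mathsf a/\beta$, and (13) gives $\sup_h|\rho|\lesssim(1+\tau)e^{-\beta\tau}$. This proves convergence. At $h=0$ everything follows from $\rho=e^{-\beta\tau}$. ∎

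At the endpoint, $\rho=0$ and (4) give

$$\mathsf a\mathsf p=\frac1{h+\ell_\eta},\qquad\beta\mathsf q=\frac{\ell_\eta}{h+\ell_\eta}. \tag{15}$$

For $h>0$, comparing values of $\ell$ is therefore the same as comparing values of $\mathsf q(h,\infty)$. Define $J=\mathsf q+\rho/M_h$. By (13),

$$\dot J=-\dot{\mathsf a}\,h\,(M_h\mathsf p+2\mathsf a\rho)/M_h^2 . \tag{16}$$

Before $\tau_h$, $J$ does not increase, $\mathsf q$ increases, and $\mathsf q\le J$. After $\tau_h$, $\mathsf q$ does not increase. So on either flow,

$$\sup_{\tau'}\mathsf q(h,\tau')\le J(h,\tau)\qquad\text{for every }\tau<\tau_h. \tag{17}$$

For $\eta>\eta_c$, let $\tau_1$ be the time at which the free flow reaches $\bar a$. On the capped flow $J$ is constant after $\tau_1$, so $\mathsf q(h,\infty)=J(h,\tau_1)$.

**Proof of (a).** At the capped endpoint,

$$\bar a\mathsf q-\mathsf p=\int_0^{\tau_1}\mathsf q\,\dot{\mathsf a}\,d\tau>0. \tag{18}$$

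So $\ell_\eta>\beta/\bar a^2=\beta m_0\eta/2$. Taking $\tau=0$ in (17) gives $\ell_\eta\le\beta/a_0^2=\beta m_0\eta_0/2$.

Now let $\kappa\to\infty$. While $\mathsf a\le\bar a$ and $\tau\le1/(2\bar a^2H+2\beta)$, we have $\mathsf q\le\tau$ and $\mathsf p\le\bar a\tau$. Hence $\rho\ge1/2$ and $\mathsf p\ge a_0\tau/2$, so $Z\ge c\kappa\tau^2$. For large $\kappa$, the free flow therefore reaches $\bar a$ at a time $\tau_1=O(\kappa^{-1/2})$ that precedes every $\tau_h$. This holds for each $\eta\in(0,\eta_0)$, so $\eta_c\to0$.

The integral in (18) is at most $\bar a\tau_1$. By (15) and the upper bound on $\ell_\eta$, the endpoint value of $\mathsf p$ is bounded below. Hence $\ell_\eta=(\beta/\bar a^2)(1+O(\kappa^{-1/2}))$. Finally, (17) for the free flow at time $\tau_1$ gives $\ell_{\rm pl}\le\ell_\eta$. Since $\eta$ can be arbitrarily small, $\sup_h\ell_{\rm pl}\to0$. ∎

**Proof of (b).** On the free flow, $\rho\to0$ uniformly and $\mathsf p(\cdot,\infty)$ is bounded below. So (16) is negative for all $h\in(0,H]$ once $\tau$ is large. As $\eta$ increases from $\eta_c$, the time $\tau_1$ decreases from $\infty$. Thus $J(h,\tau_1)$, and with it $\ell_\eta(h)$, increases strictly. ∎

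### B.3 SGD follows the capped flow

Let $\Pi_L$ project onto the eigenvalues of $K$ in $[0,L]$.

**Proposition B.2.** *Fix $\tau_0<\infty$. Let $\eta\in(0,\eta_0)$ be fixed and use the capped flow, or let $\eta\to0$ and use the free flow. Uniformly in $\tau=\varepsilon t\le\tau_0$, up to errors $o_{\mathbb P}(1)$,*

$$a_t=\mathsf a(\tau),\qquad p_t=\mathsf p(K,\tau)\Pi_Hy,\qquad q_t=\mathsf q(K,\tau)\Pi_Hy,\qquad E_t=0 .$$

*For $\tau$ bounded away from zero, also $r_{t,\perp}=-\rho(K,\tau)\Pi_Hy+o_{\mathbb P}(1)$. If $\eta\to0$, this holds for $r_t$ itself.*

*Proof.* First let $\eta$ be fixed. Put $\varpi=n^{-1/10}$ and $V_t=\sum_{j<t}\upsilon_j$. For a constant $A$ chosen in Step 5, let $\mathfrak t$ be the first time at which one of the conditions

$$\tfrac12a_0\le a\le A,\qquad\|q\|+\|r_\perp\|+V\le A,\qquad\|r\|\ge1/A,\qquad E\le\sqrt\varpi \tag{19}$$

fails, or $\lfloor\tau_0/\varepsilon\rfloor$ if that is earlier. Constants in Steps 1–4 may depend on $A$ and $\tau_0$. The estimates sum increments from times before $\mathfrak t$, so they hold up to and including $\mathfrak t$.

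**Step 1: with high probability, $s\le2+\varpi$.** The gain rises slowly. With $y'=y-K'q$, nonnegativity of the weights gives

$$\Delta a=-\frac{\varepsilon\kappa}a\langle Wr,r+y'\rangle\le\frac{\varepsilon\kappa}{4a}\langle Wy',y'\rangle\lesssim\varepsilon .$$

Call a time before $\mathfrak t$ *hot* if $2+\varpi/2<s\le3$. Initially $s<2$, so exceeding $2+\varpi$ requires at least $c\varpi n$ consecutive hot times. It suffices to exclude a run of $2\sqrt n$ hot times.

Put $\varsigma=\vartheta/\sqrt n\ge n^{-3/4}$ and $\bar\chi=\varsigma\varpi^{-2}$. Under (19), the remainder in (10) is $O(\varepsilon+E|\chi|)$. Except with conditional probability $2e^{-c\log^2n}$,

$$|\langle\xi,e\rangle|\le\varsigma(1+|\chi|)\log n. \tag{20}$$

At a hot time with $|\chi|\le\bar\chi$, equations (9) and (10) give

$$\mathbb E_t(\chi^+)^2\ge\chi^2+c\varsigma^2-C\varepsilon\bar\chi\ge\chi^2+c\varsigma^2/2 .$$

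At such a time, $|\chi^+|\le3\bar\chi$ if (20) holds, and $|\chi^+|\lesssim1$ in any case. Start at any time, and wait until the hot run ends, or $|\chi|>\bar\chi$, or $n$ steps pass. By optional stopping, the expected wait is $O(\bar\chi^2/\varsigma^2)=O(n^{2/5})$. Markov's inequality, applied to successive blocks, shows that the wait exceeds $\sqrt n$ with probability at most $e^{-cn^{1/10}}$.

Take a union bound over the $O(n)$ times. We may then assume that (20) always holds, and that every hot run reaches $|\chi|>\bar\chi$ within $\sqrt n$ steps unless it ends first. At a hot time with $|\chi|\ge\sqrt\varpi\,\bar\chi$, (10) and (20) give

$$|\chi^+|\ge(1+\varpi/4)(1-CE)\,|\chi| .$$

Since $\sum_tE_t\lesssim1$ and $E_t=o(1)$, every product of the factors $1-CE_t$ is bounded below. So the condition $|\chi|\ge\sqrt\varpi\,\bar\chi$ persists. Over the rest of a run of length $2\sqrt n$, $|\chi|$ would reach $c\bar\chi e^{c\varpi\sqrt n}$, contradicting (19).

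**Step 2: the oscillation is small and lives at the ceiling.** Sum (11), using Step 1 and $\upsilon\le E+C\varepsilon$. With high probability,

$$E_t+\sum_{j<t}s_j(2-s_j)_+E_j\le C\varpi+C\sum_{j<t}E_j\upsilon_j .$$

Since $\sum_j\upsilon_j\lesssim1$, Gronwall's inequality gives

$$E_t+\sum_{j<t}s_j(2-s_j)_+E_j\lesssim\varpi. \tag{21}$$

**Step 3: the other modes follow the gain.** Let $\tilde{\mathsf p},\tilde{\mathsf q},\tilde\rho$ solve (2) with the random gain $a_{\lfloor\tau/\varepsilon\rfloor}$. These functions are uniformly bounded and uniformly Lipschitz in $h$.

Fix $L>H$. By (8), $(\Pi_Lp,\Pi_Lq)$ follows an Euler scheme of step $\varepsilon$ for a linear system with bounded coefficients. The perturbations are $\Pi_L(K'-\beta I)q=o(1)$ and $(\Pi_L-\Pi_H)y=o(1)$ in the velocity, and the negligible increments $\varepsilon a\xi$ and $\varepsilon\xi$. Gronwall's inequality gives

$$\Pi_L(p,q,r)=(\tilde{\mathsf p},\tilde{\mathsf q},-\tilde\rho)(K,\tau)\,\Pi_Hy+o_{\mathbb P}(1). \tag{22}$$

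This holds for each $L$, so it holds for some sequence $L\to\infty$, which we now use.

Let $\Pi'$ project onto the eigenvalues above $L$ other than $\Lambda$. Before $\mathfrak t$, we have $\|\Pi'p\|\le\|g_\perp\|/L=o(1)$ and $|\langle p,e\rangle|\le\|g\|/\Lambda=o(1)$. One step changes $p$ by $o(1)$. The total variations of $a$ and $q$ are $O(\sum_t\iota_t)=O(\sqrt{\tau_0V}+V)=O(1)$. Since $\Delta q=\Delta p/a$, summation by parts gives

$$(I-\Pi_L)p=o(1),\qquad(I-\Pi_L)q=o(1). \tag{23}$$

On the range of $\Pi'$,

$$g^+=(I-\varepsilon a^2K)g+\varepsilon a^2K\,\frac{y-K'q}a-\varepsilon aK\xi,\qquad0\preceq\varepsilon a^2K\preceq I .$$

Apart from noise, each eigencoordinate of $g$ is thus a weighted sum of past values of $(y-K'q)/a$. The weights are nonnegative, with total at most one. For any $\delta\le\tau$, the last $\delta/\varepsilon$ steps carry weight at least $1-e^{-cL\delta}$.

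The noise contribution $g^\xi$ obeys $\mathbb E_t\|g^{\xi,+}\|^2\le\|g^\xi\|^2+o(1)\upsilon$, by (9). The maximal inequality for nonnegative supermartingales makes it uniformly $o_{\mathbb P}(1)$.

For the contribution of $F=\Pi'K'q$, telescope in each eigencoordinate $F_i$:

$$\sum_i\max_tF_{i,t}^2\le2\max_t\|F_t\|\sum_t\|\Delta F_t\|=o(1),$$

by (H2) and (23). Therefore

$$\Pi'g_t=\Theta_t\Pi'y+o_{\mathbb P}(1), \tag{24}$$

where $\Theta_t$ is diagonal in the eigenbasis, and its entries are the above weighted sums of $1/a_j$.

The modes above $L$ thus contribute $O(1/L+\varepsilon+E)$ to $\langle p,Kp\rangle$. By (22) and (H3),

$$a_0^2+\kappa\langle p_t,Kp_t\rangle=\tilde Z_t+o_{\mathbb P}(1),\qquad\tilde Z_t:=a_0^2+\kappa\int h\,\tilde{\mathsf p}(h,\varepsilon t)^2d\omega .$$

**Step 4: reflection.** Let $U_t=\kappa\sum_{j<t}s_jE_j$. It is nondecreasing, with increments $o(1)$. By (12),

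$$a_t^2=\tilde Z_t-U_t+o_{\mathbb P}(1).$$

Step 1 gives $U_t\ge U_j\ge\tilde Z_j-\bar a^2-o_{\mathbb P}(1)$ for all $j\le t$.

For the converse, fix $\delta>0$, and let $j\le t$ be the last time with $a_j^2>\bar a^2-\delta$. By (21), the times with $a^2\le\bar a^2-\delta$ add only $o_{\mathbb P}(1)$ to $U$. So $U_t\le\tilde Z_j-\bar a^2+\delta+o_{\mathbb P}(1)$. If there is no such $j$, then $U_t=o_{\mathbb P}(1)$. Hence

$$a_t^2=\tilde Z_t-\max_{j\le t}(\tilde Z_j-\bar a^2)_++o_{\mathbb P}(1).$$

This is the reflection formula of Skorokhod (1961). Its right side is 2-Lipschitz in $\tilde Z$ for the uniform norm. By Lemma B.1, the capped flow satisfies the same formula exactly, with $Z$ in place of $\tilde Z$. From (2),

$$|\tilde Z_t-Z(\tau)|\lesssim\int_0^\tau|a_{\lfloor\tau'/\varepsilon\rfloor}-\mathsf a(\tau')|\,d\tau' .$$

Gronwall's inequality now gives $a_t=\mathsf a(\tau)+o_{\mathbb P}(1)$.

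**Step 5: the conditions (19) never fail.** By Step 4 we can drop the tildes in (22). By (24),

$$\Pi'r_t=(a_t\Theta_t-I)\Pi'y+o_{\mathbb P}(1).$$

This has norm at most $(a_F/a_0)\|y\|+o_{\mathbb P}(1)$. It is $o_{\mathbb P}(1)$ for $\tau$ bounded away from zero, because $\mathsf a$ is Lipschitz and $L\to\infty$.

So, up to $o_{\mathbb P}(1)$, we have $a\in[a_0,a_F]$, and $\|q\|$, $\|r_\perp\|$ and $U$ obey bounds that do not involve $A$. The same is true of $V$, because $\sum E\le U/(\kappa\min s)$ and $\sum E_\perp\le\tau_0\max\|r_\perp\|^2$.

Also $\|r\|\ge\|\rho\|_{L^2(\omega)}-o_{\mathbb P}(1)$. The norm on the right is bounded below on $[0,\tau_0]$, because it is continuous, positive at time zero, and cannot vanish while $\Phi>0$. Finally, $E\lesssim\varpi$ by (21). Choose $A$ larger than all these bounds. Then, with probability tending to one, (19) holds at $\mathfrak t$, so $\mathfrak t=\lfloor\tau_0/\varepsilon\rfloor$.

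If $\eta\to0$, then $\varepsilon\|K\|\to0$, and the top mode can be included in $\Pi'$. The same proof applies with $r_\perp=r$, $E=U=0$ and $\bar a=\infty$, omitting Steps 1 and 2. ∎

### B.4 Convergence at the ceiling, and Theorem 3.1

Part (i) is contained in Proposition B.2. It remains to control infinite time, when the coherent mode may be only marginally stable.

Write $a_\infty=\min(a_F,\bar a)$. Fix a small $\delta>0$ and put $\gamma=\delta^{4/5}$. By Lemma B.1 and Proposition B.2, there is a time $t_0=\lfloor\tau_0/\varepsilon\rfloor$ at which, with high probability, $(a,p,q)$ is within $\delta$ of the endpoint of the capped flow and $\|r\|_-\le\delta$. Here

$$\|z\|_-^2=\langle z,(K+I)^{-1}z\rangle .$$

Restart time at $t_0$. Let $V^\chi_t=\sum_{j<t}E_j$ and $V^\perp_t=\sum_{j<t}E_{\perp,j}$, and stop at the first failure of

$$|a-a_\infty|+\|q-q_{t_0}\|+\|r\|_-+V^\chi+\sqrt{V^\perp}\le\gamma. \tag{25}$$

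In this section constants do not depend on $\delta$, and $n$ is large given $\delta$.

**Elementary bounds.** As quadratic forms, $M\asymp K+I$. Also $KM^{-1}=a^{-2}(I-K'M^{-1})$ is bounded. Replacing $M$ by $M^+$ changes $\langle z,M^{-1}z'\rangle$ by $O(\iota\|z\|_-\|z'\|_-)$, and changes $M^{-1}z$ by $O(\iota\|z\|_-)$. Under (25),

$$\upsilon\lesssim\|r\|_-^2\le\gamma^2,\qquad E_\perp=o(1),\qquad\|g\|_-+\|g^+\|_-\lesssim1,$$

$$\iota+\|r^+\|_-\lesssim\|r\|_-\lesssim\|r_\perp\|+\sqrt\varepsilon\,|\chi| .$$

The bound on $E_\perp$ uses $\varepsilon\|K_\perp\|\to0$. Put $\mathfrak e=\sqrt{\upsilon E_\perp}+\gamma\upsilon\lesssim\upsilon$. Then

$$\iota\|r\|_-\lesssim\mathfrak e,\qquad\iota^2\lesssim\gamma\mathfrak e,\qquad\sum_t\mathfrak e_t\lesssim\gamma^{3/2}\le\delta,\qquad\gamma\sum_t\mathfrak e_t\lesssim\delta^2. \tag{26}$$

The sums run up to the stopping time, and are bounded by Cauchy–Schwarz.

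**The nearby interpolant.** Define

$$\Gamma=\langle g,M^{-1}r\rangle,\qquad\Omega=\kappa^{-1}+\langle g,M^{-1}g\rangle\asymp1,$$

$$b=a-\Gamma/\Omega,\qquad D=\langle r,M^{-1}r\rangle-\Gamma^2/\Omega .$$

By the Sherman–Morrison formula, $D=\langle r,\mathcal M^{-1}r\rangle$. By Cauchy–Schwarz, $D\asymp\|r\|_-^2$ and $|a-b|\lesssim\|r\|_-$. To first order, $b$ is the gain of the nearest interpolant and $D$ is the scaled squared distance to it.

Let $\tilde r=r-\varepsilon M\hat r$, so that $r^+=\tilde r+\Delta a\,g^+$. Put

$$\Xi=\langle\Delta g,M^{-1}\tilde r\rangle=-\var\varepsilon a\langle\hat r,KM^{-1}\tilde r\rangle=O(\upsilon).$$

We have $\Delta\Omega=O(\iota)$, and (8) gives $\langle g,M^{-1}\tilde r\rangle=\Gamma+\Delta a/\kappa$. Expanding $r^+$ and using (26),

$$\Delta\Gamma=\Omega\,\Delta a+\Xi+O(\mathfrak e),$$

$$\Delta\langle r,M^{-1}r\rangle=-2\varepsilon\langle r,\hat r\rangle+\varepsilon^2\langle\hat r,M\hat r\rangle+2\Gamma\Delta a+O(\gamma\mathfrak e).$$

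The terms in $\Delta a$ cancel from the increments of $b$ and $D$:

$$\Delta b=-\Xi/\Omega+O(\mathfrak e), \tag{27}$$

$$\Delta D=-2\varepsilon\langle r,\hat r\rangle+\varepsilon^2\langle\hat r,M\hat r\rangle-2(a-b)\Xi+O(\gamma\mathfrak e). \tag{28}$$

We now evaluate the terms. First, $\varepsilon\langle r,\hat r\rangle\doteq\upsilon$. Indeed $\varepsilon\chi\langle e,\xi\rangle$ is negligible by (9), and $\varepsilon\langle r_\perp,\xi\rangle$ is a martingale difference with second moment $O(E_\perp\upsilon)$. Second, $\varepsilon^2\langle\hat r,M\hat r\rangle\doteq sE$, as in (12). Third,

$$\tilde r=(1-s)\chi e+O(\|r_\perp\|+\varepsilon\|r\|)-\varepsilon M\xi .$$

Here $\mathbb E_t\|\varepsilon M\xi\|\lesssim\sqrt\varepsilon\|r\|$ by (9). Also $KM^{-1}e=e/a^2+O(\varepsilon)$, because $M^{-1}e=M^{-1}Ke/\Lambda$. Consequently,

$$\Xi\doteq\frac{s-1}aE+O(\mathfrak e), \tag{29}$$

$$\Delta D\doteq-2E_\perp+\Big(s-2-\frac{2(a-b)(s-1)}a\Big)E+O(\gamma\mathfrak e). \tag{30}$$

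**The energy bound.** We claim that with high probability, up to and including the stopping time,

$$D+V^\perp+(V^\chi)^2\lesssim\delta^2. \tag{31}$$

If $a_\infty<\bar a$, the bracket in (30) is at most $-c$ for small $\delta$. Summing (30) and using (26) proves the claim.

If $a_\infty=\bar a$, then $s-2=4(a-\bar a)/\bar a+O(\gamma^2)$. By (11), $\Delta E\doteq2(s-2)E+O(\gamma\mathfrak e)$. Subtracting a quarter of this from (30) eliminates $a$:

$$\Delta\big(D-\tfrac14E\big)\doteq-2E_\perp+\frac2{\bar a}(b-\bar a)E+O(\gamma\mathfrak e). \tag{32}$$

By Cauchy–Schwarz, $E\le\varepsilon\langle e,\mathcal Me\rangle D\le3D$. Hence $D-E/4\ge D/4$.

Summing (27), with (26) and (29), gives $b_t-\bar a\le C\delta-cV_t^\chi$. Moreover,

$$\sum_{j<t}V^\chi_jE_j=\tfrac12(V_t^\chi)^2-\tfrac12\sum_{j<t}E_j^2=\tfrac12(V_t^\chi)^2-O(\gamma^3).$$

Summing (32) therefore yields

$$\tfrac14D_t+2V_t^\perp+c(V_t^\chi)^2\le C\delta^2+C\delta V_t^\chi ,$$

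which implies (31).

**Convergence.** Let $w=M^{-1}g$ and $z=M^{-1}r-(a-b)w$. Then $\|w\|\lesssim1$, $\|\Delta w\|\lesssim\iota$ and $\|z\|\lesssim\|r\|_-$. By (8),

$$\Delta(M^{-1}r)=\Delta q+\Delta a\,w+O(\mathfrak e),\qquad\text{so}\qquad\Delta z=\Delta q+\Delta b\,w+O(\mathfrak e).$$

Also $\Delta(p-az)=a\,\Delta(q-z)-\Delta a\,z^+$. Together with (27), this shows that $b$, $q-z$ and $p-az$ all have increments $O(\upsilon)$.

By (31), $(a,p,q)$ therefore moves by $O(\delta)$, and the left side of (25) is $O(\delta)$. This is less than $\gamma$ for small $\delta$. So with probability tending to one, the process never stops.

On this event $\sum_t\upsilon_t<\infty$. At fixed $n$, it follows that $r\to0$, $z\to0$, and $(a,p,q)$ converges. Since $\delta$ is arbitrary, the limit satisfies

$$(a,p,q)=\big(a_\infty,\ \mathsf p(K,\infty)\Pi_Hy,\ \mathsf q(K,\infty)\Pi_Hy\big)+o_{\mathbb P}(1). \tag{33}$$

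At the limit $\|g\|\lesssim1$, so $\lambda_{\max}(\mathcal M/n)\to m_0a_\infty^2$. This is part (ii).

For part (iii), note that $c=ap$ and $Kc=y-K'q$. On $[0,H]$ the claim follows from (15) and (33). By (H3) the remaining label mass escapes to infinity, where $1/(h+\ell_\eta)\to0$ and $h/(h+\ell_\eta)\to1$, in agreement with (33). ∎

### B.5 The risk: Theorem 4.1(c)

Let $Y_l$ hold an orthonormal basis of the degree-$l$ harmonics at the training inputs. Put $Q_l=Y_lY_l^\top/N_l=(P_l(x_i^\top x_j))_{ij}$ and $Q=Q_k$. Let $Y=(Y_0,\dots,Y_{k-1})$, and let $\Pi$ project onto its column space, which has dimension $O(n/d)$.

**Known facts.** Each of the following holds in probability.

1. The spectral distribution of $Q$ converges to $\pi$ (Misiakiewicz, 2022).
2. $\sup_{l>k}\|Q_l-I\|\to0$. For fixed $l>k$ this is the Gram-matrix bound of Ghorbani et al. (2021), which gives $\mathbb E\|Q_l-I\|\to0$ when $n\le d^{l-c}$. For uniformity, use Laplace's formula $P_l(t)=\mathbb E(t+i\sqrt{1-t^2}\,\zeta)^l$, where $\zeta$ is a coordinate of a uniform point on $S^{d-2}$. It gives
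$$\sup_{l\ge j}|P_l(t)|\le C_j(|t|+d^{-1/2})^j. \tag{34}$$
Since $\max_{i\ne j}|x_i^\top x_j|\le d^{-1/2}\log d$, Gershgorin's theorem covers all $l>2k$.
3. $\|Q\|\lesssim1$. Tikhomirov (2018, Theorem 1) implies the following. Take at least $2m$ independent copies of a centered isotropic vector in $\mathbb R^m$, with squared norm $m$ and uniformly bounded fourth moments of its one-dimensional marginals. Their sample covariance has norm $O(1)$ with probability at least $1-1/m$. Degree-$k$ harmonics satisfy the moment condition by hypercontractivity (Beckner, 1992). If $n<2N_k$, add samples, which only increases $Y_k^\top Y_k$.
4. $\frac12I\preceq Y^\top Y/n\preceq2I$, by the matrix Chernoff bound (Tropp, 2012). Also $\|\frac1n\sum_ix_ix_i^\top\|\lesssim1/d$, by the argument for fact 3.

**The design.** Fact 2 gives (H2). By (34), the off-diagonal entries of $K$ are uniformly $m_0+o(1)$, and its diagonal is bounded. So $K/n$ is within $o(1)$ of $m_0\mathbf 1\mathbf 1^\top/n$ in operator norm. Moreover $\Lambda e_i/n=m_0\langle e,\mathbf 1\rangle+o(1)$, uniformly in $i$. This proves (H1).

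Write $K=K_<+K_0+o(1)$ in operator norm, with $K_<=\sum_{l<k}m_lQ_l$ and $K_0=m_kQ+m_>I$. By fact 4, $K_<\succeq cd\,\Pi$. Hence $\|(K+I)^{-1}\Pi\|\to0$.

**The teacher.** The inputs and kernels are rotation invariant. Replacing $f_*$ by $f_*\circ O$, with $O$ an independent Haar rotation, therefore leaves the laws of the risk and of the quantities in (H3) unchanged. Make this replacement and condition on the inputs.

Let $\theta_l$ be the teacher's degree-$l$ coefficients. By Schur's lemma, they are uncorrelated across degrees and isotropic within each degree. Split $y=y_<+y_\ge$, where $y_<=\Pi y_<$ comes from the teacher's degrees below $k$. Then, in operator norm,

$$\mathbb E\,y_\ge y_\ge^\top=B_kQ+\sigma_{\rm eff}^2I+o(1). \tag{35}$$

Since $\Pi$ has rank $o(n)$, we have $\Pi Ay_\ge=o(1)$ in mean square for every bounded matrix $A$ that depends only on the inputs.

By fact 4 and the Lipschitz bound on the teacher, $(y,\theta_k)$ is an $O(1)$-Lipschitz function of $O$ in the Frobenius norm. It is $O(n^{-1/2})$-Lipschitz in the label noise. The Poincaré constant of $SO(d)$ is $O(1/d)$ (Meckes, 2019), and that of the Gaussian is one. So every $O(1)$-Lipschitz real function of $(y,\theta_k)$ has conditional variance $O(1/d)$. In particular, $\|y\|$ is bounded with high probability.

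**Removing the resolved degrees.** Let $y^{(j)}=(K_0+I)^{-j}y_\ge$. Since $\Pi y^{(j+1)}=o(1)$ and $K_<(I-\Pi)=0$,

$$(K+I)(I-\Pi)y^{(j+1)}=y^{(j)}+o(1).$$

So $(K+I)^{-1}y^{(j)}=y^{(j+1)}+o(1)$, while $(K+I)^{-1}y_<=o(1)$. By induction and polynomial approximation in $1/(h+1)$,

$$\varphi(K)y=\varphi(K_0)y_\ge+o(1) \tag{36}$$

in conditional mean square, for every continuous $\varphi$ that vanishes at infinity. Now (35), fact 1 and concentration of $\|\varphi(K)y\|$ prove (H3), with the stated $\omega$.

Passing to almost surely convergent subsequences, we may apply (33) for fixed $\eta$, and Proposition B.2 for $\eta\to0$. In both cases each of $p,q,r$ equals $\varphi(K_0)y_\ge+o_{\mathbb P}(1)$ for a deterministic continuous $\varphi$. In particular,

$$m_ka\,p=G(Q)y_\ge+o_{\mathbb P}(1),$$

where $G$ is bounded and continuous and agrees on the support of $\pi$ with the filter in the theorem.

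**Degrees above $k$.** The predictor's energy there is $O\big(n(\|p\|^2+\|q\|^2)/N_{k+1}\big)=o(1)$. These degrees contribute $B_>$ to the risk.

**Degrees below $k$.** Their values on the training inputs are

$$aK_<p=\Pi\big(y+r-a(K-K_<)p-K'q\big)=y_<+o_{\mathbb P}(1).$$

By fact 4, their population error tends to zero.

**Degree $k$.** By fact 3, the learned coefficients are $N_k^{-1}Y_k^\top G(Q)y_\ge+o_{\mathbb P}(1)$. By (36), their distance to $\theta_k$ is within $o_{\mathbb P}(1)$ of a Lipschitz function of $(y,\theta_k)$, which concentrates. By (35), the conditional mean square of that function is

$$B_k+\frac1{N_k}\operatorname{tr}\Big[Q\,G(Q)^2(B_kQ+\sigma^2_{\rm eff}I)-2B_k\,Q\,G(Q)\Big]+o(1).$$

Apply fact 1 and add the three contributions to obtain (5). ∎

### B.6 Proof of Corollary 4.2

We have $\mathcal R_{\rm ridge}<B_k+B_>$ on $[\lambda^\star,\infty)$. The hypothesis therefore forces $\lambda_{\rm nat}<\lambda^\star$, so $\eta^\star>0$.

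**The five rates.** By Theorem 4.1(a), the filter at $\eta^\star$ is $G^\star+O(\kappa^{-1/2})$. Equation (6) gives $\mathcal R_4=\mathcal R_{\rm ridge}(\lambda^\star)+O(1/\kappa)$.

Fix the fifth rate in $(\eta^\star,\eta_0)$. By (7), $\mathcal R_5>\mathcal R_4$ for large $\kappa$.

Take the third rate to be $\eta_c/2$. Since $\ell_{\rm pl}\to0$, Fatou's lemma in (6) gives $\liminf_{\kappa\to\infty}\mathcal R_3\ge\mathcal R_{\rm ridge}(\lambda_{\rm nat})$. So $\mathcal R_3>B_k+B_>>\mathcal R_4$ for large $\kappa$.

Fix such a $\kappa$. As $\tau\to0$, the filter of the free flow is $m_ka_0^2\tau+O(\tau^2)$. By (5), $\mathcal R_{\rm flow}(\tau)=B_k+B_>-c\tau+O(\tau^2)$ with $c>0$. Choose $\tau'<\tau''$ so that

$$B_k+B_>>\mathcal R_{\rm flow}(\tau')>\mathcal R_{\rm flow}(\tau'').$$

The three runs at fixed rates converge with high probability. We can therefore choose $T(d)$, with $T/n\to\infty$, so that their risks and training losses at step $T$ are within $o_{\mathbb P}(1)$ of their limits. Take $\tau'n/T$ and $\tau''n/T$ as the first two rates.

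**Dip 2 beats every stopping time.** It suffices to show

$$\liminf_{\kappa\to\infty}\ \inf_{\tau>0}\mathcal R_{\rm flow}(\tau)>\mathcal R_{\rm ridge}(\lambda^\star).$$

Suppose not. By (6), there is a sequence of pairs $(\kappa,\tau)$, with $\kappa\to\infty$, along which

$$\mathsf a\mathsf p(h)\to\frac1{h+\ell^\star},\qquad\ell^\star=\tfrac12\beta m_0\eta^\star>0,$$

for almost every $h$ in some interval. Choose two such points $0<h_1<h_2$.

For any fixed $\bar a>a_0$ and large $\kappa$, (17) gives $\mathsf q\le\tau_1+1/(\bar a^2h)$. So $\mathsf q\to0$ uniformly on $[h_1,h_2]$. At both points, $\rho\to\ell^\star/(h+\ell^\star)>0$ and $\mathsf aX\to1/\ell^\star$.

In particular $\tau<\tau_{h_2}$ eventually. So $X$ is defined and increasing on $[h_1,h_2]$, and $\mathsf aX\to1/\ell^\star$ uniformly there. Thus $\rho=(1-\beta\mathsf q)/(1+h\mathsf aX)$ is bounded below on this interval.

Now put $X'=\partial_hX$ and $F=\rho\mathsf aX^2/2$. Both vanish at time zero. By (13) and (14),

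$$\dot X'=(M_h+2\dot{\mathsf a}hX)X'+\mathsf a^2X+\dot{\mathsf a}X^2,$$

$$\dot F=(M_h+\dot{\mathsf a}hX)F+\rho\big(\mathsf a^2X+\tfrac12\dot{\mathsf a}X^2\big).$$

Since $0<\rho\le1$ and $\dot{\mathsf a}\ge0$, comparison gives $X'\ge F$. That is,

$$\partial_h(\mathsf aX)\ge\tfrac12\rho\,(\mathsf aX)^2 .$$

The right side is bounded below on $[h_1,h_2]$. This contradicts the fact that $\mathsf aX$ has the same limit at $h_1$ and $h_2$. ∎
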